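\documentclass{article}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Binary segmentation of textual data: when does it stop?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changes in word frequencies can be located by applying a trimmed CUSUM test recursively, at the same significance level in every segment. We ask whether this recursion stops. Under the multinomial model with $V$ keywords, the number of reported change-points converges in distribution to a variable that may be infinite. We show that a critical threshold separates the two possibilities. For a small trimming proportion $\eps$, it equals $2\log L+(V+2)\log\log L+O(1)$, where $L=\log(1/\eps)$. The critical values of a single test have $V$ in place of $V+2$. Consequently, at any fixed level, one false rejection is followed by infinitely many with probability tending to one as $\eps\to0$. The same happens after the correct detection of a change of moderate size. If all tests after the first are calibrated at a small level as though two more keywords were tracked, the number of false change-points has a geometric tail, uniformly in $\eps$.

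\medskip
\noindent\textbf{Keywords:} binary segmentation; CUSUM statistics; word frequencies; Bessel process; phase transition
\end{abstract}

\section{Introduction}

A test for one change-point becomes a method for finding several through binary segmentation \cite{vostrikova}. After each rejection the sample is cut at the estimated change-point, and both parts are tested again. The number of change-points that the analyst goes on to interpret is therefore decided by the moment at which the tests stop rejecting.

For textual data, Milo\v sevi\'c and Perovi\'c \cite{MP} introduced a standardized CUSUM statistic $B^\star$ for the counts of $V$ keywords. It is trimmed on the scale of cumulative word counts, so its limiting null law is the same for every segment of a corpus. They applied it recursively to arXiv abstracts, using level $0.05$ throughout. With a document bootstrap the recursion stopped after four cuts, whereas the asymptotic calibration rejected in all nine segments examined. This raises a question that is open even when the model is correct and nothing changes: must such a recursion stop?

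If every segment were a fresh sample, the cuts would form a branching process with mean offspring $2\alpha$, which dies out at any level $\alpha\le1/2$. However, the endpoints of a segment were selected by maximizing earlier statistics. Existing theory largely avoids the resulting dependence. Consistency results, such as those in \cite{vostrikova,wbs}, use thresholds that diverge with the sample size. In the sequential procedures of \cite{bai,baiperron}, the changes are large enough for the estimation of their locations to have no effect on later tests. Fang, Li and Siegmund \cite{FLS} pointed out that, with a fixed threshold, false positive probabilities add up over the segments between correctly detected changes.

Other work studies the selection itself. The tendency of a cut made on pure noise to fall near an end of the sample is analysed in \cite{CKT,CKY}, and \cite{JFW} constructs tests that are valid conditionally on the output of a segmentation. We know of no result on the termination of the recursion at a fixed level.

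We show that the branching heuristic fails. The level below which the recursion stops is not $1/2$. It is of order $1/\log\log(1/\eps)$, where $\eps$ is the trimming proportion, because a cut adds two degrees of freedom to the neighbouring tests. The mechanism is the classical fact that a Brownian path seen from its maximum looks like a three-dimensional Bessel process \cite{denisov,AGP}. Next to a cut, one of the $V$ coordinates therefore counts three times. The main work is to control this effect through arbitrarily many generations of cuts. As in the tail approximations of \cite{FLS}, we decompose probabilities according to the locations of the maxima. We then sum over all finite outcomes, in the manner of Peierls' argument.

Section \ref{sec2} describes the procedure and its continuous version. Section \ref{sec3} contains the results under the null hypothesis, including a corrected calibration, and Section \ref{sec4} treats a corpus with one true change. Three auxiliary lemmas are proved in Appendix \ref{appA}.

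\section{Methodology}\label{sec2}

We use the following notation:
\begin{itemize}
\item $V$ is the number of keywords and $T$ the number of months;
\item $M_j$ is the number of words in the first $j$ months, and $F_j\in\R^V$ is the vector of keyword counts in these months;
\item $\eps\in(0,1/4]$ is the trimming proportion, and $L=\log(1/\eps)$.
\end{itemize}
With $\widehat\pi=F_T/M_T$ and $\widehat\Sigma=\operatorname{diag}(\widehat\pi)-\widehat\pi\widehat\pi^\top$, the statistic of \cite{MP} is
\[
B^\star=\max_{\eps\le M_j/M_T\le1-\eps}
\frac{(F_j-M_j\widehat\pi)^\top\widehat\Sigma^{-1}(F_j-M_j\widehat\pi)}{M_j(M_T-M_j)/M_T}.
\]
Algorithm \ref{alg} applies it recursively. We allow the first test to have its own threshold, and write $\widehat\cN_T(c_1,c)$ for the total number of cuts.

\begin{algorithm}
\caption{Binary segmentation with thresholds $c_1$ and $c$}\label{alg}
\begin{algorithmic}[1]
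\State Start with the segment consisting of all $T$ months;
\State Compute $B^\star$, treating the current segment as the whole corpus;
\State Leave the segment uncut if $B^\star$ is undefined or does not exceed the threshold, which is $c_1$ for the first segment and $c$ for all others;
\State Otherwise cut at the first maximizer and apply steps 2--4 to both parts.
\end{algorithmic}
\end{algorithm}

The same recursion can be run on a continuous path $X:[0,1]\to\R^V$. For $I=[a,b]$ and $a<t<b$, put
\[
\mu_I=\frac{X(b)-X(a)}{b-a},\qquad
\sigma_I(t)^2=\frac{(t-a)(b-t)}{b-a},
\]
\begin{equation}\label{eq:Z}
Z_I(t)=\frac{X(t)-X(a)-(t-a)\mu_I}{\sigma_I(t)}
=\sigma_I(t)\bigl(\mu_{[a,t]}-\mu_{[t,b]}\bigr)=\int\psi_{I,t}\,dX .
\end{equation}
Here $\psi_{I,t}=\sigma_I(t)\{\one_{(a,t]}/(t-a)-\one_{(t,b]}/(b-t)\}$ is an unbalanced Haar function \cite{haar}. It has integral zero and norm one. Let
\[
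I^\eps=[a+\eps|I|,\,b-\eps|I|],\qquad B(I)=\max_{t\in I^\eps}\|Z_I(t)\|^2 .
\]
Starting from $[0,1]$ and always cutting at the first maximizer, we obtain an infinite binary tree of intervals. It does not depend on the thresholds. Let $\cN(c_1,c)\in\{0,1,\dots,\infty\}$ be the number of intervals in this tree that, together with all their ancestors, have $B$ above their thresholds. We write $\cN(c)=\cN(c,c)$, which is nonincreasing in $c$.

\section{Asymptotic results}\label{sec3}

Let $\pi\in\R^V$ have positive entries with sum below one, and put $\Sigma=\operatorname{diag}(\pi)-\pi\pi^\top$. We assume that the words are independent and that the $\ell$th word has keyword probabilities
\[
\pi+M_T^{-1/2}\,\Sigma^{1/2}f(\ell/M_T),
\]
where $f:[0,1]\to\R^V$ is a step function. The null hypothesis is $f=0$. The monthly totals are treated as given, with $M_T\to\infty$ and $\max_j(M_j-M_{j-1})/M_T\to0$. Throughout, $W$ is a standard $V$-dimensional Brownian motion.

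\begin{theorem}\label{thm:limit}
Let $\cN$ be computed from $X=W+\int_0^\cdot f$. For all $c_1,c>0$ and $k\ge1$,
\[
\lim_{T\to\infty}\PP\bigl(\widehat\cN_T(c_1,c)\ge k\bigr)=\PP\bigl(\cN(c_1,c)\ge k\bigr).
\]
This remains true for data-dependent thresholds that converge in probability to $c_1$ at the root and to $c$ at every other node.
\end{theorem}

\begin{proof}
Let $X_T(u)$ be the vector of keyword counts among the first $\lfloor uM_T\rfloor$ words, centred by $\lfloor uM_T\rfloor\pi$ and multiplied by $(M_T\Sigma)^{-1/2}$. By the functional central limit theorem and Skorokhod's representation, we may assume that $X_T\to X$ uniformly, almost surely.

The months $j+1,\dots,j'$ correspond to $I=[M_j/M_T,M_{j'}/M_T]$. Their statistic is the maximum of $Z_I^\top A_IZ_I$ over the points of the grid $\{M_i/M_T\}$ in $I^\eps$. Here $Z_I$ is computed from $X_T$, and $A_I$ tends to the identity matrix uniformly over $|I|\ge\eps^k$. The grid becomes dense, and by Lemma \ref{lem:regular} all limiting maximizers are unique. By induction on the depth, the cuts and statistics of the first $k$ generations converge to those of $X$. They determine whether there are at least $k$ cuts. By the same lemma, almost surely no limiting statistic equals its threshold.
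\end{proof}

In particular, if $\PP(\cN=\infty)>0$, the numbers $\widehat\cN_T$ are not tight and their means tend to infinity.

For the rest of this section $f=0$. Let $B_D$ denote $B([0,1])$ for a $D$-dimensional Brownian motion, and define $q_D(\alpha)$ by $\PP(B_D>q_D(\alpha))=\alpha$. Thus $B_V$ has the limiting null law derived in \cite{MP}. Put
\[
\lambda_D(c)=L\,c^{D/2}e^{-c/2}.
\]
The letter $C$ denotes positive constants that depend only on $V$ and may change at each occurrence. The next theorem is our main result. It shows that the first cut is governed by $\lambda_V$ and all later cuts by $\lambda_{V+2}$.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/4]$ and $\lambda=\lambda_{V+2}(c)$.
\begin{enumerate}
\item[(i)] If $1\le c_1\le c$ and $k\ge1$, then
\[
\PP\bigl(\cN(c_1,c)\ge k\bigr)\le C\,\frac{c}{c_1}\,\lambda_V(c_1)\,(C\lambda)^{k-1}.
\]
\item[(ii)] If $c\ge1$, then
\[
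\PP\bigl(\cN(c)<\infty\mid\cN(c)\ge1\bigr)\le C\bigl(e^{-\lambda/C}+\lambda/L\bigr).
\]
\item[(iii)] If $0<c\le1$ and $k\ge0$, then $\PP(\cN(c)=k)\le(CL)^k\,\PP(\chi^2_V\le c)^{(k+1)/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: fixing the cuts.}
A \emph{shape} is a set of $k$ nodes of the infinite binary tree that contains all ancestors of its nodes. There are at most $4^k$ shapes. Fix one, and number its nodes $1,\dots,k$ with parents before children.

A vector $t=(t_1,\dots,t_k)$ determines intervals $I_1=[0,1],I_2,\dots,I_k$, where $I_i$ is cut at $t_i$. We consider only vectors for which each $t_i$ is interior to $I_i^\eps$. The $k+1$ intervals into which the $t_i$ divide $[0,1]$ are the \emph{leaves}. Put $Z_i=Z_{I_i}(t_i)$, let $c_i=c$ for $i\ge2$, and define
\[
\mathcal R_t=\{\|Z_i\|^2>c_i\text{ for all }i\},\qquad
\mathcal A_t=\{B(J)<c\text{ for all leaves }J\}.
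\]
Let $\tau$ be the vector of actual maximizers along the shape. By Lemma \ref{lem:regular}, almost surely, $\cN\ge k$ implies $\mathcal R_\tau$ for some shape, and $\cN=k$ implies $\mathcal R_\tau\cap\mathcal A_\tau$ for some shape. Let $\mathcal E_t$ stand for either $\mathcal R_t$ or $\mathcal R_t\cap\mathcal A_t$.

Let $h\to0$ along a sequence. Denote by $\mathcal M_t^h$ the event that, for every $i$, the point $t_i$ maximizes $\|Z_{I_i}\|$ over $I_i^\eps\cap(t_i+h\Z)$. For $\theta\in[0,h)^k$, run the recursion along the shape with the $i$th maximization restricted to $\theta_i+h\Z$. By Lemma \ref{lem:regular} and continuity, the output tends to $\tau$ uniformly in $\theta$.

The inequalities in $\mathcal E_t$ are strict. Hence, if $\mathcal E_\tau$ occurs and $\tau$ lies in an open set $U$, then for small $h$ each lattice $\theta+h\Z^k$ contains some $t\in U$ for which $\mathcal E_t\cap\mathcal M_t^h$ occurs. Integrating over $\theta$ gives
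\begin{equation}\label{eq:count}
\one_{\mathcal E_\tau}\one\{\tau\in U\}\le\liminf_{h\to0}\,h^{-k}\int_U\one_{\mathcal E_t\cap\mathcal M_t^h}\,dt\qquad\text{a.s.}
\end{equation}

\medskip\noindent
\emph{Step 2: the constraint at a cut.}
Fix $t$. Let $e_i=Z_i/\|Z_i\|$, let $\bar\mu_i$ be the arithmetic mean of the slopes $\mu$ of the two children of $I_i$, and put
\[
Y_i(x)=(x-t_i)\bar\mu_i-\{X(x)-X(t_i)\}.
\]
We claim that
\begin{equation}\label{eq:tangent}
\|Z_{I_i}(x)\|\le\|Z_i\|\quad\Longrightarrow\quad e_i\cdot Y_i(x)\ge0 .
\end{equation}
Indeed, write $I_i=[a,b]$ and $\sigma=\sigma_{I_i}$. Since $\sigma$ is concave,
\[
e_i\cdot\{X(x)-X(a)-(x-a)\mu_{I_i}\}\le\|Z_i\|\sigma(x)\le\|Z_i\|\{\sigma(t_i)+\sigma'(t_i)(x-t_i)\},
\]
with equality at $x=t_i$. Subtracting that equality proves \eqref{eq:tangent}, because \eqref{eq:Z} gives $\mu_{I_i}+\sigma'(t_i)Z_i=\bar\mu_i$.

\medskip\noindent
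\emph{Step 3: separating the constraints.}
Let $S_i$ be the shorter child of $I_i$, and let $d_i=|S_i|$. No earlier cut is interior to $I_i$, so
\begin{equation}\label{eq:sep}
|t_i-t_j|\ge d_i\qquad(j<i).
\end{equation}
The \emph{zone} of $i$ is
\[
[t_i-\rho_i^-,\,t_i+\rho_i^+]=I_i^\eps\cap[t_i-d_i/2,\,t_i+d_i/2].
\]
A point in the union of the zones is \emph{owned} by the largest $i$ whose zone contains it. Divide this union into maximal intervals with a constant owner, divide further at the $t_i$, and call the resulting intervals \emph{pieces}. On each piece we shall keep only the constraint of its owner.

By \eqref{eq:sep}, the zone of $j>i$ is at distance at least $|t_j-t_i|/2$ from $t_i$. Thus $i$ owns the two pieces adjacent to $t_i$, which we call \emph{central}. The remaining pieces are \emph{outer}. When the zones are added in order, each new zone creates two central pieces and divides at most one old piece in two. There are therefore at most $k-1$ outer pieces.

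For a piece $P$, let $u_P<v_P$ be the distances from its endpoints to the cut of its owner. Then
\begin{equation}\label{eq:weights}
\prod_{P\text{ central}}v_P^{-1/2}\prod_{P\text{ outer}}(u_P/v_P)^{1/2}\le e^k\prod_{i=1}^k(\rho_i^-\rho_i^+)^{-1/2}.
\end{equation}
To see this, note that adding zone $i$ multiplies the left side by
\[
(\rho_i^-\rho_i^+)^{-1/2}\exp\Bigl(\frac12\int\frac{dx}{|x-t_{o(x)}|}\Bigr).
\]
The integral is over the previously owned part of the zone, and $o(x)$ is the previous owner. The zone has length at most $d_i$, and $|x-t_{o(x)}|\ge d_i/2$ by \eqref{eq:sep}. So the integral is at most $2$.

Call $i$ \emph{regular} if $d_i\ge2\eps|I_i|$. In that case $\rho_i^\pm=d_i/2$. Let $J_i\subset S_i$ be the leaf with endpoint $t_i$, and let $v_i$ be the length of the central piece of $i$ on that side. The above bound on the distance to later zones gives
\begin{equation}\label{eq:v}
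|J_i|/2\le v_i\le|J_i|\le d_i\qquad\text{for regular }i .
\end{equation}

\medskip\noindent
\emph{Step 4: the probability of each piece.}
Let $\mathcal G_t$ be generated by the values of $X$ at $0$, $1$ and the endpoints of the pieces. All $Z_i$, $\bar\mu_i$ and $\mu_{J_i}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the process $Y_i$ is a Brownian bridge on each piece owned by $i$, and different pieces are independent. On $\mathcal M_t^h$ we have $e_i\cdot Y_i\ge0$ at the points of $t_i+h\Z$ in these pieces. Put
\[
H_i(x)=\|Y_i(x)\|/|x-t_i|^{1/2}.
\]

Consider an outer piece $P$ of $i$, with endpoints $x$ and $x'$, and call it \emph{long} if $v_P\ge2u_P$. A Brownian bridge of duration $\ell$ between $a,b\ge0$ stays nonnegative with probability $1-e^{-2ab/\ell}\le2ab/\ell$. For a long piece, the conditional probability of the constraint thus has upper limit at most $4H_i(x)H_i(x')(u_P/v_P)^{1/2}$ as $h\to0$. For any other outer piece we use $1\le\sqrt2\,(u_P/v_P)^{1/2}$.

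For a central piece $P$ of $i$ with far endpoint $x$, apply Lemma \ref{lem:bessel} to $s\mapsto v_P^{-1/2}Y_i(t_i\pm sv_P)$, with mesh $h/v_P$. The conditional probability of the constraint, multiplied by $h^{-1/2}$, has upper limit at most $Cv_P^{-1/2}(1+H_i(x))$.

This improves in the following \emph{stopping case}: $\mathcal E_t=\mathcal R_t\cap\mathcal A_t$, $1\le c\le L$, and $\eps\le\eps_0$, with $\eps_0$ from Lemma \ref{lem:bessel}. Let $i$ be regular. By \eqref{eq:v}, the inequality $B(J_i)<c$ implies
\[
\|Y_i(x)-(x-t_i)(\bar\mu_i-\mu_{J_i})\|^2\le c\,|x-t_i|
\quad\text{for }x\in J_i,\ \ 2\eps v_i\le|x-t_i|\le v_i/2 .
\]
By the second part of the lemma, the bound for this central piece, with far endpoint $x_i$, may be multiplied by
\[
\Gamma_i=e^{-\lambda/C}+\one\{H_i'>\eps^{-1/4}\},\qquad
H_i'=H_i(x_i)+v_i^{1/2}\|\bar\mu_i-\mu_{J_i}\| .
\]
If $i$ is not regular, or we are not in the stopping case, put $\Gamma_i=1$ and $H_i'=0$.

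Call $(i,x)$ \emph{marked} if $x$ is the far endpoint of a central piece of $i$, or an endpoint of a long outer piece of $i$. There are at most $4k-2$ marked pairs. Multiplying the bounds and using \eqref{eq:count} and \eqref{eq:weights}, we obtain
\begin{equation}\label{eq:density}
\PP(\mathcal E_\tau)\le C^k\int\E[\Psi_t;\mathcal R_t]\prod_{i=1}^k\frac{dt_i}{(\rho_i^-\rho_i^+)^{1/2}},
\qquad
\Psi_t=\prod_{\text{marked}}(1+H_i(x))\prod_{i=1}^k\Gamma_i .
\end{equation}
To justify the passage to the limit, take $U=\{t:\text{all }\rho_i^\pm>1/A\}$ in \eqref{eq:count}, restrict to $\sup\|X\|\le A$, and apply Fatou's lemma. Then relax the restriction to the same bound on the values that generate $\mathcal G_t$. Central pieces have length at least $\min(1/A,\eps^k/2)$, so Lemma \ref{lem:bessel} bounds $h^{-k}\PP(\mathcal M_t^h\mid\mathcal G_t)$ uniformly for small $h$. The upper limit may therefore be taken inside the integral and the expectation. Finally let $A\to\infty$.

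\medskip\noindent
\emph{Step 5: a moment bound.}
For an interval $K$, put $\xi_K=|K|^{1/2}\mu_K$. Let $\mathcal K$ be the list consisting of all $S_i$, all $J_i$, and the intervals between $t_i$ and $x$ for marked $(i,x)$. It has at most $Ck$ members. Define
\[
\Theta=\sum_{K\in\mathcal K}\|\xi_K\|+\sum_{i=1}^k\|Z_i\| .
\]
Since $\bar\mu_i=\mu_{S_i}\pm Z_i/(2\sigma_{I_i}(t_i))$ and $\sigma_{I_i}(t_i)^2\ge d_i/2$, we have $d_i^{1/2}\|\bar\mu_i\|\le\|\xi_{S_i}\|+\|Z_i\|$. Hence
\[
H_i(x)\le\|\xi_{[t_i,x]}\|+(|x-t_i|/d_i)^{1/2}\bigl(\|\xi_{S_i}\|+\|Z_i\|\bigr).
\]
By the definition of a long piece, for each $i$ and $r>0$ at most four marked pairs have $|x-t_i|\in[r,2r)$. Summing a geometric series and using \eqref{eq:v}, we get
\begin{equation}\label{eq:sumH}
\sum_{\text{marked}}H_i(x)+\sum_iH_i'\le C\Theta .
\end{equation}

Fix $K\in\mathcal K$ and $r\ge|K|$. Any $K'\in\mathcal K$ that meets $K$ and has length in $[r,2r)$ comes from a node $i$ with $d_i\ge r$ and with $t_i$ within distance $2r$ of $K$. By \eqref{eq:sep} these cuts are $r$-separated. So there are at most six such nodes, and each contributes at most six intervals. It follows that
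\begin{equation}\label{eq:gram}
\Bigl\|\sum_{K\in\mathcal K}\frac{\one_K}{|K|^{1/2}}\Bigr\|_2^2
\le2\sum_{K}\ \sum_{\substack{|K'|\ge|K|\\K'\cap K\ne\emptyset}}\Bigl(\frac{|K|}{|K'|}\Bigr)^{1/2}\le Ck .
\end{equation}

The functions $\psi_i=\psi_{I_i,t_i}$ are orthonormal. Thus the $Z_i$ are independent standard normal vectors, independent of the integrals of functions orthogonal to all $\psi_i$. Let $\kappa\ge1$, and allow any thresholds $c_i\in[0,\kappa]$. Given $\mathcal R_t$, the $Z_i$ are independent and symmetric, and the form of the $\chi^2_V$ density gives $\E[e^{\|Z_i\|^2/(4\kappa)}\mid\mathcal R_t]\le C$. They are therefore sub-Gaussian with variance proxy $C\kappa$, and
\[
\E\Bigl[\exp\int g\cdot dX\Bigm|\mathcal R_t\Bigr]\le\exp(C\kappa\|g\|_2^2),\qquad g\in L^2([0,1],\R^V).
\]
Now $\Theta$ is at most the maximum of $\int g\cdot dX$ over the functions
\[
g=\sum_K\eta_K|K|^{-1/2}\one_K+\sum_i\eta_i\psi_i,\qquad \eta_K,\eta_i\in\{-1,1\}^V .
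\]
There are at most $C^k$ of them, and each has $\|g\|_2^2\le Ck$ by \eqref{eq:gram}. For every $a>0$ there is thus a constant $C_a$, depending only on $a$ and $V$, with
\begin{equation}\label{eq:moment}
\E\bigl[e^{a\Theta/\sqrt\kappa}\mid\mathcal R_t\bigr]\le C_a^k .
\end{equation}

\medskip\noindent
\emph{Step 6: integration.}
Let $1\le c_1\le c$. For $z\ge1$ write $p(z)=\PP(\chi^2_V>z)\le Cz^{V/2-1}e^{-z/2}$. We use $1+H\le\sqrt c\,e^{H/\sqrt c}$. In the stopping case, $\eps^{-1/4}/\sqrt c\ge L/C\ge\lambda/C$, and so $\Gamma_i\le2e^{-\lambda/C}e^{H_i'/\sqrt c}$ for regular $i$. Put $\gamma_i=e^{-\lambda/C}$ for these $i$, and $\gamma_i=1$ otherwise. Then \eqref{eq:sumH} and \eqref{eq:moment}, with $\kappa=c$, give
\begin{equation}\label{eq:psi}
\E[\Psi_t;\mathcal R_t]\le C^kc^{2k-1}p(c_1)p(c)^{k-1}\prod_i\gamma_i .
\end{equation}

We integrate over $t_k,\dots,t_1$, in this order. Each integral is scale invariant, so take $I_i=[0,1]$. For $t_i\le1/2$ we have $\rho_i^+=t_i/2$ and $\rho_i^-=\min(t_i/2,t_i-\eps)$. The integral of $(\rho_i^-\rho_i^+)^{-1/2}$ is therefore at most $4L$ over the regular positions, and at most $6$ over the others. With $\mathcal E_t=\mathcal R_t$, summation over shapes proves (i).

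Assertion (ii) is trivial when $\lambda$ is bounded by a constant. We may thus assume that $\lambda\ge1$, $\eps\le\eps_0$ and $c\le L$. The stopping case gives
\[
\PP(\cN(c)=k)\le c^{-1}\zeta^k\quad(k\ge1),\qquad \zeta=C\lambda\bigl(e^{-\lambda/C}+1/L\bigr).
\]
By Lemma \ref{lem:ou}, $\PP(\cN(c)\ge1)\ge1-e^{-\lambda/(Cc)}\ge1/(Cc)$. If $\zeta\le1/2$, summing over $k$ bounds the conditional probability in (ii) by $C\zeta$. If $\zeta>1/2$, that bound is trivial. This proves (ii).

For (iii), divide the pieces further at the midpoints of the $k+1$ leaves, and add the values of $X$ at these midpoints to $\mathcal G_t$. The left side of \eqref{eq:weights} is unchanged, and there are at most $6k$ marked pairs. Take all $\Gamma_i=1$. On $\mathcal A_t$, each leaf $J$ has $\|Z_J\|^2\le c$ at its midpoint. This event is $\mathcal G_t$-measurable and may replace $\mathcal R_t$ in \eqref{eq:density}. Its probability is $\PP(\chi^2_V\le c)^{k+1}$. By \eqref{eq:sumH} and \eqref{eq:moment}, with $\kappa=1$ and all $c_i=0$, we have $\E\Psi_t^2\le C^k$. The Cauchy--Schwarz inequality and the same integration prove (iii) for $k\ge1$. The case $k=0$ is immediate.
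\end{proof}

Lemma \ref{lem:ou} and part (i), applied with $k=1$ in dimension $D\le V+2$, give
\begin{equation}\label{eq:tail}
1-e^{-\lambda_D(c)/C}\le\PP(B_D>c)\le C\lambda_D(c),\qquad c\ge1 .
\end{equation}
For fixed $\alpha$ and $\eps\to0$, it follows that $\lambda_D(q_D(\alpha))\asymp1$, that is,
\begin{equation}\label{eq:quantile}
q_D(\alpha)=2\log L+D\log\log L+O(1).
\end{equation}
This is the familiar Darling--Erd\H os scale \cite{DE,horvath}.

\begin{corollary}[Critical threshold]\label{cor:critical}
For every $\eps\in(0,1/4]$ there is $c^*\in(0,\infty)$ such that $\PP(\cN(c)=\infty)$ is positive for $c<c^*$ and zero for $c>c^*$. As $\eps\to0$,
\[
c^*=2\log L+(V+2)\log\log L+O(1),
\]
and the corresponding nominal level satisfies
\[
\PP(B_V>c^*)\asymp\frac1{\log\log(1/\eps)} .
\]
\end{corollary}

\begin{proof}
By monotonicity, $c^*$ exists in $[0,\infty]$. It is finite by Theorem \ref{thm:main}(i). It is positive by (iii), which gives $\PP(\cN(c)<\infty)\to0$ as $c\to0$.

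For $c=2\log L+(V+2)\log\log L+x$ we have $\lambda\to2^{(V+2)/2}e^{-x/2}$. If $x$ is a large positive constant, (i) shows that $\cN(c)<\infty$ almost surely for small $\eps$. If $-x$ is a large positive constant, the bound in (ii) is below one for small $\eps$. The last assertion follows from \eqref{eq:tail}, since $\lambda_V(c^*)=\lambda_{V+2}(c^*)/c^*\asymp1/\log L$.
\end{proof}

\begin{corollary}[Fixed-level testing]\label{cor:level}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $c=q_V(\alpha)$ or $c=q_{V+1}(\alpha)$, then $\PP(\cN(c)=\infty\mid\cN(c)\ge1)\to1$ as $\eps\to0$. In particular,
\[
\lim_{\eps\to0}\PP\bigl(\cN(q_V(\alpha))=\infty\bigr)=\alpha .
\]
\item[(b)] For all $\eps\in(0,1/4]$ and $k\ge1$,
\[
\PP\bigl(\cN(q_V(\alpha),q_{V+2}(\alpha))\ge k\bigr)\le(C\alpha)^k .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), \eqref{eq:quantile} gives $\lambda\asymp\log L$ or $\lambda\asymp\sqrt{\log L}$. In both cases the bound in Theorem \ref{thm:main}(ii) tends to zero.

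In (b) we may assume that $\alpha\le1/4<\PP(\chi_1^2>1)$. Then $c_1=q_V(\alpha)$ and $c=q_{V+2}(\alpha)$ satisfy $1\le c_1\le c$. By \eqref{eq:tail}, both $\lambda_V(c_1)$ and $\lambda_{V+2}(c)$ lie in $[\alpha/C,C\alpha]$. Comparing them gives $e^{-c_1/2}\le Ce^{-c/4}$, so $c\le Cc_1$. Now apply Theorem \ref{thm:main}(i).
\end{proof}

\begin{remark}
The correction in (b) leaves the first test unchanged and uses the same family of null distributions for the others. For $\alpha<1/C$ the recursion stops almost surely. By the Cameron--Martin theorem, it then does so for every step function $f$ as well. Part (a) shows that one extra degree of freedom is not enough at any fixed level.
\end{remark}

\begin{remark}
Suppose that the documents are independent Dirichlet--multinomial vectors with a common length $n$, common mean and total concentration $a$. Their covariance matrix is $\phi=(n+a)/(1+a)$ times the multinomial one, and the proof of Theorem \ref{thm:limit} gives the limit $\cN(c/\phi)$. For every fixed $\eps$, the multinomial calibration therefore has a critical overdispersion $c/c^*$, beyond which the recursion may fail to stop. The nine rejections out of nine in \cite{MP} are compatible with this regime, although they do not establish it.
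\end{remark}

\section{A single true change-point}\label{sec4}

The cut that starts the cascade need not be false. Fix $u_0\in(0,1)$ and let $f=\delta\,\psi_{[0,1],u_0}$ with $\delta\in\R^V$. The keyword probabilities then change after a proportion $u_0$ of the words, and $\Delta^2=\|\delta\|^2$ is the noncentrality of the statistic at that point. Write $\PP_\delta$ for the law of $X=W+\int_0^\cdot f$, and $\tau_1$ for the first maximizer.

\begin{theorem}\label{thm:change}
Fix $\alpha\in(0,1)$, put $c=q_V(\alpha)$, and let $\eps\to0$ with $\Delta^2/\log L\to\infty$. Then $\PP_\delta(\cN(c)\ge1)\to1$ and $\tau_1-u_0=O_{\PP}(\Delta^{-2})$. Moreover:
\begin{enumerate}
\item[(a)] if $\Delta^2\le\eps^{-\beta}$ for a fixed $\beta<1$, then $\PP_\delta(\cN(c)=\infty)\to1$;
\item[(b)] if $\Delta^2\ge\eps^{-\beta}$ for a fixed $\beta>1$, then $\PP_\delta(\cN(c)=1)\to(1-\alpha)^2$.
\end{enumerate}
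\end{theorem}

The localization rate and the limit in (b) are what the theory for large changes predicts \cite{bai,baiperron}. We include (b) because it shows that the exponent in (a) is sharp.

\begin{proof}
Constants may now depend also on $u_0$, $\alpha$ and $\beta$. Write $Z=Z_{[0,1]}$ and $\sigma=\sigma_{[0,1]}$. The mean of $Z(t)$ is $\delta\exp(-|\operatorname{logit}t-\operatorname{logit}u_0|/2)$. By \eqref{eq:tail}, the centred process is $O_{\PP}(\sqrt{\log L})=o_{\PP}(\Delta)$, uniformly on $[\eps,1-\eps]$. Hence $\tau_1\to u_0$ in probability and $Z(\tau_1)=\delta+o_{\PP}(\Delta)$. In particular, the first test rejects with probability tending to one.

The two values of $f$ differ by $\delta/\sigma(u_0)$, and $\bar\mu_1$ is within $o_{\PP}(\Delta)$ of their average. Taking $x=u_0$ in \eqref{eq:tangent} gives
\[
\|W(\tau_1)-W(u_0)\|\ge|\tau_1-u_0|\,\Delta\,\bigl\{1/(2\sigma(u_0))+o_{\PP}(1)\bigr\}.
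\]
Since $\sup\{s:\|W(s)\|\ge s\}<\infty$ almost surely, Brownian scaling yields $\tau_1-u_0=O_{\PP}(\Delta^{-2})$. Consequently $Z(\tau_1)-Z(u_0)=O_{\PP}(\Delta^{-1})$.

(a) By these estimates, the event
\[
G_A=\bigl\{|\tau_1-u_0|<A\Delta^{-2},\ \ \delta\cdot(Z(u_0)-Z(\tau_1))\le A\bigr\}
\]
satisfies $\lim_{A\to\infty}\liminf_{\eps\to0}\PP_\delta(G_A)=1$. The likelihood ratio $d\PP_\delta/d\PP_0$ is $w(Z(u_0))$, where $w(z)=e^{\delta\cdot z-\Delta^2/2}$. Therefore, for $k\ge1$,
\[
\PP_\delta(G_A,\ \cN=k)\le e^A\,\E_0\bigl[w(Z(\tau_1));\ |\tau_1-u_0|<A\Delta^{-2},\ \cN=k\bigr].
\]
We bound the right side by the stopping case of Theorem \ref{thm:main}, with three modifications.

First, the zone of the root is given the radii $\rho_1^\pm=c/\Delta^2$, which are below $d_1/2$ for small $\eps$. Then $\eps^\beta|J_1|/2\le v_1\le|J_1|$. At the root we therefore apply Lemma \ref{lem:bessel} with $\eps^{1-\beta}$ in place of $\eps$. This only changes the constant in $\gamma_1=e^{-\lambda/C}$.

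Second, we carry the weight $w(Z_1)$ through \eqref{eq:count} and \eqref{eq:density}. This is possible because it is continuous in $t$ and $\mathcal G_t$-measurable. We also drop the condition $\|Z_1\|^2>c$. For fixed $t$, the weight amounts to adding $\delta\int_0^\cdot\psi_1$ to the path. This drift is linear on both children of the root, so it does not change $Z_i$, $H_i$ or $H_i'$ for $i\ge2$. It increases $H_1(x)$ by at most $C\Delta|x-t_1|^{1/2}$, and $H_1'$ by at most $C\Delta v_1^{1/2}$. The left side of \eqref{eq:sumH} thus increases by at most $C\sqrt c$. Hence \eqref{eq:psi} holds for the weighted expectation, with $p(c_1)$ replaced by $1$.

Third, the integral of $(\rho_1^-\rho_1^+)^{-1/2}$ over $|t_1-u_0|<A\Delta^{-2}$ equals $2A/c$. With $\zeta$ as in Step 6, we obtain
\[
\PP_\delta(G_A,\ \cN=k)\le CAe^Ae^{-\lambda/C}\zeta^{k-1}.
\]
Since $\lambda\asymp\log L$, we have $\zeta\to0$, and the sum over $k\ge1$ tends to zero. Letting $A\to\infty$ proves (a).

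(b) Subtracting a linear function from $X$ changes no $Z_I$. We may thus assume that the drift vanishes on $[0,u_0]$, so that it is $O_{\PP}(\Delta^{-1})$ on $[0,\tau_1]$. By L\'evy's modulus of continuity,
\[
\sup_{\eps\le u\le1-\eps}\|Z_{[0,\tau_1]}(u\tau_1)-Z_{[0,u_0]}(uu_0)\|
=O_{\PP}\bigl(\eps^{-1/2}\Delta^{-1}\sqrt{\log\Delta}\bigr)=o_{\PP}(1/L).
\]
Hence $B([0,\tau_1])=B([0,u_0])+o_{\PP}(1)$, and likewise on the right of the cut. The variables $B([0,u_0])$ and $B([u_0,1])$ are independent copies of $B_V$. By the Darling--Erd\H os theorem in dimension $V$ \cite{DE,horvath}, $B_V-2\log L-V\log\log L$ converges in distribution to a law of Gumbel type. That law is continuous, so the $o_{\PP}(1)$ terms do not affect the limiting probability $(1-\alpha)^2$ that both tests accept.
\end{proof}

\section{Concluding remarks and outlook}

A correctly calibrated CUSUM test does not remain correctly calibrated next to a cut that it has made itself. For light trimming, the threshold at which binary segmentation stops is, up to a bounded term, a critical value for $V+2$ keywords. The model for the words enters only through Theorem \ref{thm:limit}, so the conclusions also apply to other standardized CUSUM statistics with the same Brownian limit.

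The limits are taken with $T\to\infty$ first and $\eps\to0$ second. The second is approached very slowly, and we have not computed the constants. In particular, we do not claim that a conventional choice such as $\eps=\alpha=0.05$ is supercritical under the multinomial model. Locating $c^*$ for such values would require a numerical study.

The bounded term in Corollary \ref{cor:critical} remains open. A Poisson approximation, which we have not made rigorous, suggests that near $c^*$ each cut generates a Poisson number of further cuts with mean $-\log\PP(B_{V+2}\le c)$. We therefore conjecture that $\PP(B_{V+2}\le c^*)\to e^{-1}$ as $\eps\to0$.

\begin{appendices}
\section{Auxiliary results}\label{appA}

Let $U_D$ be the stationary Ornstein--Uhlenbeck process in $\R^D$ whose coordinates are independent with covariance $e^{-|s-s'|/2}$. For a $D$-dimensional Brownian motion $G$, the process $G(t)/\sqrt t$ has the law of $U_D(\log t)$, and the associated $Z_{[0,1]}(t)$ has the law of $U_D(\operatorname{logit}t)$.

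\begin{lemma}\label{lem:regular}
Let $X=W+\int_0^\cdot f$ and $c>0$. Almost surely, for every interval $I$ in the tree, $\|Z_I\|$ has a unique maximizer on $I^\eps$, this maximizer is interior to $I^\eps$, and $B(I)\ne c$.
\end{lemma}

\begin{proof}
By the Cameron--Martin theorem we may take $f=0$. For a deterministic $I$, these are standard properties of the maximum of the one-dimensional diffusion $\|U_V\|$ over a compact time interval.

Fix a node and a closed interval $Q\subset[0,1]$ with rational endpoints. Let $I_Q$ be the interval obtained at this node when the interior of $Q$ is excluded from every maximization, provided that no search range becomes empty. Then $I_Q$ is determined by the path outside the interior of $Q$. Given that part of the path, $W$ is a Brownian bridge on $Q$.

If $I_Q^\eps$ lies in the interior of $Q$, the conditional law of $Z_{I_Q}$ on $I_Q^\eps$ is therefore absolutely continuous with respect to its law for a deterministic interval. On this event the three properties hold for $I_Q$ almost surely. Finally, the actual interval $I$ at the node equals $I_Q$ for any rational $Q\subset I$ whose interior contains $I^\eps$, because no cut of an ancestor is interior to $I$. There are only countably many nodes and intervals $Q$.
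\end{proof}

\begin{lemma}\label{lem:ou}
For $D\le V+2$, $c\ge1$ and $\ell>0$,
\[
\PP\Bigl(\max_{[0,\ell]}\|U_D\|^2\le c\Bigr)\le\exp\bigl(-\ell\,c^{D/2}e^{-c/2}/C\bigr).
\]
In particular, $\PP(B_D\le c)\le e^{-\lambda_D(c)/C}$.
\end{lemma}

\begin{proof}
The semigroup of $U_D$, killed on leaving the ball of radius $\sqrt c$, is self-adjoint with respect to the stationary law. The probability is thus at most $e^{-\vartheta\ell}$, where $\vartheta$ is the principal Dirichlet eigenvalue. The number $1/\vartheta$ is at most the largest mean exit time from the ball. Solving the radial equation for the generator $\frac12(\nabla^2-x\cdot\nabla)$ shows that this time equals
\[
2\int_0^{\sqrt c}r^{1-D}e^{r^2/2}\int_0^rs^{D-1}e^{-s^2/2}\,ds\,dr\le Cc^{-D/2}e^{c/2}.
\]
For $B_D$ the time interval has length $2\log((1-\eps)/\eps)\ge L$.
\end{proof}

The last lemma is the source of the two extra degrees of freedom.

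\begin{lemma}\label{lem:bessel}
Let $Y$ be a $V$-dimensional Brownian bridge on $[0,1]$ from $0$ to $y$. For a unit vector $e$ and $\nu\in\R^V$, put
\begin{align*}
\mathcal P_h&=\{e\cdot Y(s)\ge0\text{ for all }s\in h\Z\cap[0,1/2]\},\\
\mathcal F&=\{\|Y(s)-s\nu\|^2\le cs\text{ for all }s\in[2\eps,1/2]\}.
\end{align*}
Then $h^{-1/2}\PP(\mathcal P_h)\le Ce^{\|y\|^2/2}$ for $h\le1/2$, and
\[
\limsup_{h\to0}h^{-1/2}\PP(\mathcal P_h)\le C(1+\|y\|).
\]
Moreover, there is $\eps_0>0$ such that, if $\eps\le\eps_0$, $1\le c\le L$ and $\|y\|+\|\nu\|\le\eps^{-1/4}$, then
\[
\limsup_{h\to0}h^{-1/2}\PP(\mathcal P_h\cap\mathcal F)\le C(1+\|y\|)\,e^{-\lambda_{V+2}(c)/C}.
\]
\end{lemma}

\begin{proof}
By rotation we may take $e$ to be the first basis vector. On $[0,1/2]$, the law of $Y$ has density $\varphi_{1/2}(y-W(1/2))/\varphi_1(y)$ with respect to that of $W$, where $\varphi_s$ is the density of $W(s)$. This density is continuous and at most $Ce^{\|y\|^2/2}$. We use three classical facts.
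\begin{itemize}
\item A centred Gaussian random walk stays nonnegative for $n$ steps with probability $\binom{2n}{n}4^{-n}\sim(\pi n)^{-1/2}$ \cite[Section XII.7]{feller}.
\item Conditioned on this event and rescaled, it converges weakly to the Brownian meander \cite{bolthausen}.
\item On $[0,s]$, the law of the meander has density $\sqrt{\pi s/2}/R(s)$ with respect to that of a three-dimensional Bessel process $R$ started at zero \cite{imhof}.
\end{itemize}
The first fact gives the uniform bound.

The Brownian interpolation between grid points is independent of the walk and vanishes as $h\to0$. The three facts therefore show that the measures $h^{-1/2}\PP(\mathcal P_h,\,Y\in\cdot)$ on paths over $[0,1/2]$ converge weakly to a finite measure $m$. To describe it, let $G$ be a Brownian motion in $\R^{V+2}$ and put
\[
\widetilde Y=\bigl(\|(G_1,G_2,G_3)\|,\,G_4,\dots,G_{V+2}\bigr),\qquad\text{so that }\|\widetilde Y\|=\|G\| .
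\]
Then $m$ is the law of $\widetilde Y$, weighted by a function of its endpoint $x=\widetilde Y(1/2)$. Under $m$, the endpoint has density
\[
2\sqrt2\,\max(x_1,0)\,\varphi_{1/4}(x-y/2).
\]
The total mass is at most $C(1+\|y\|)$, which proves the second assertion.

Since $\mathcal F$ is closed, it remains to bound $m(\mathcal F)$. Given $G(1/2)$, write
\[
G(s)=G'(s)+2s\{G(1/2)-G'(1/2)\},
\]
where $G'$ is an independent Brownian motion. The event that $\|x\|$ or $\|G'(1/2)\|$ exceeds $\eps^{-1/4}$ has mass at most $C(1+\|y\|)\exp(-\eps^{-1/2}/C)$. This is within the required bound, because $\lambda_{V+2}(c)\le CL$.

Outside this event, $\mathcal F$ implies $\|G'(s)\|\le\sqrt{cs}+5s\eps^{-1/4}$ on $[2\eps,1/2]$. For small $\eps$ and $c\le L$, we get
\[
\|G'(s)\|/\sqrt s\le\sqrt c+5\eps^{1/8}\le\sqrt{c+1},\qquad 2\eps\le s\le\eps^{3/4}.
\]
Lemma \ref{lem:ou}, with $D=V+2$ and $\ell=L/4-\log2\ge L/8$, bounds the probability of this event by $e^{-\lambda_{V+2}(c)/C}$.
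\end{proof}

\end{appendices}
\end{document}
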